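\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}

\title{An Energy-balance Proof of Exponential Convergence for Observer-based
Event-triggered Control of the One-phase Stefan Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Rathnayake and Diagne that
their observer-based event-triggered controller drives the one-phase Stefan
problem exponentially to a setpoint while keeping the model valid. Their
restrictions on the initial data, the observer gain and the setpoint are
retained, as is the $H^1$ regularity of the initial estimate that their proof
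uses. The backstepping transformation of the controller and the associated
Lyapunov functional are replaced by the energy balance and one $L^2$ estimate
for the heat equation. The argument needs no condition on the trigger
parameters except positivity, and it yields a larger guaranteed decay rate.
Under the same restrictions, it covers every sequence of update times that
tends to infinity and whose gaps do not exceed the inverse of the control gain.
\end{abstract}

\section{Introduction}

The one-phase Stefan problem models a melting material by a heat equation on an
interval whose endpoint moves with the heat flux reaching it. Its control is of
interest in casting, additive manufacturing and thermal storage
\citep{petrus,book}. \citet{petrus} based feedback on the enthalpy of the
material. \citet{kdk} designed a heat flux feedback, an observer and their
combination by backstepping, and proved exponential stability. For the
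full-state law with gain $c$, \citet{kkk} showed that stability survives a
zero-order hold if the sampling intervals lie in a compact subset of $(0,1/c)$,
and \citet{static} proposed a static event-trigger.

\citet{rd} treated the observer-based law with a dynamic event-trigger. Their
Theorem~1 bounds the dwell-times from below. Their main result, Theorem~2,
states that for suitably tuned trigger parameters the closed loop is well
posed, respects the physical constraints and converges exponentially. The only
earlier proof of it that we know is theirs. It maps the observer state to a
target system by a backstepping transformation with a small parameter, and
inverts this map explicitly. It then estimates a five-term Lyapunov functional
with six auxiliary weights, and removes a term involving the interface velocity
by an exponential factor. The same general scheme is used for related problems
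by \citet{kkk}, \citet{demir} and, recently, \citet{track}.

Here we show that none of these steps is needed. Let $E$ be the heat that must
still be supplied to reach the setpoint, and let $D$ be the amount by which the
observer overestimates the stored heat. The feedback equals $c(E-D)$, and
$-\dot E$ is the applied flux. The observer error decays on its own, and so
does $D$. Because $E$ is nonincreasing, acting on an old sample of $E$ only
helps it to decrease, so $E$ and the flux decay. The temperature then decays,
as it solves a heat equation with a decaying flux. Finally, the interface error
is a linear combination of $E$ and the integral of the temperature. This chain
uses only that the update times tend to infinity with gaps at most $1/c$.

Several ingredients are not new. The energy balance is classical. \citet{kdk}
note that supplying exactly the missing heat gives asymptotic convergence, and
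\citet{kkk} use the balance to compute the sampled full-state input. The
observer transformation, the sign of the observer error and its $H^1$ decay
(Lemma~\ref{lem:obs}) are due to \citet{kdk}. The positivity argument in
Lemma~\ref{lem:pos} is that of \citet{rd}. We prove both lemmas in full.
Bounding a dwell-time by a Riccati inequality for a ratio follows
\citet{tabuada}, \citet{girard} and \citet{rd}, and completing a square to
reach such an inequality is familiar from \citet{ntc}. The contribution is the
convergence proof in Section~\ref{sec:conv}, together with the removal of the
tuning conditions from both theorems. Apart from textbook inequalities, we
quote only two classical existence theorems, neither of which concerns feedback
or decay.

Section~2 recalls the plant, and Section~3 treats the observer and the sampled
controller. Section~4 contains the event-trigger and the two theorems.
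Section~5 evaluates the bounds on an example, and Section~6 concludes.

\textit{Notation:} We write $f[t]=f(\cdot,t)$, and $\|\cdot\|$ is the norm of
$L^2(0,s(t))$. A function $f$ on $\{0<x<s(t),\ 0<t<\bar t\}$ is called
\emph{strong} if $f,f_x,f_{xx},f_t$ are square integrable there. Differential
relations in time concern absolutely continuous functions and hold almost
everywhere. $I_1$ is the modified Bessel function of the first kind of order
one.

\section{Description of the Plant}

Consider a material of length $L$ and melting temperature $T_m$, which is
liquid on $[0,s(t)]$ with temperature $T$. Given constants $\alpha,\beta,k>0$
and a heat flux $g(t)$, the function $u=T-T_m$ and the interface $s$ satisfy
\begin{equation}\label{plant}
\begin{gathered}
u_t=\alpha u_{xx}\quad(0<x<s(t)),\qquad -ku_x(0,t)=g(t),\qquad u(s(t),t)=0,\\
\dot s(t)=-\beta u_x(s(t),t),\qquad u[0]=T_0-T_m,\qquad s(0)=s_0.
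\end{gathered}
\end{equation}
The controller has to maintain
\begin{equation}\label{valid}
T\ge T_m,\qquad 0<s<L,\qquad \dot s\ge0 .
\end{equation}

\begin{ass}\label{a1}
$0<s_0<L$, $T_0\in C^1[0,s_0]$, and $0\le T_0(x)-T_m\le H(s_0-x)$ for a
constant $H$.
\end{ass}

The two existence theorems that we quote are the following.

\medskip\noindent\textbf{(A) The Stefan problem with prescribed flux}
\citep{cp}. \emph{Under Assumption~\ref{a1}, let $g\ge0$ be bounded and
piecewise continuous on $[0,\bar t]$. Then \eqref{plant}, with no upper bound
imposed on $s$, has exactly one classical solution on $[0,\bar t]$. It has
$u\ge0$, and $\dot s$ is nonnegative and bounded.}

\medskip
A classical solution is continuous up to $t=0$. For $t>0$, $u_x$ is continuous
up to both ends of the interval, except at $x=0$ when $g$ jumps. The bound on
$\dot s$ comes from comparing $u$ with $\max\{H,\sup g/k\}(s(t)-x)$.

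\medskip\noindent\textbf{(B) The heat equation on a prescribed domain.}
\emph{Let $s$ be positive and Lipschitz on $[0,\bar t]$, let $\lambda>0$, and
let $w[0]\in H^1(0,s(0))$ vanish at $s(0)$. Then there is exactly one strong
solution of}
\begin{equation}\label{target}
w_t=\alpha w_{xx}-\lambda w,\qquad w_x(0,t)=0,\qquad w(s(t),t)=0 .
\end{equation}

This is Theorem~9.1 in Chapter~IV of \citet{lsu}, with exponent $2$, applied to
the even extension of $W(y,t)=w(s(t)y,t)$. Indeed, $W$ solves the Dirichlet
problem for $W_t=\alpha s^{-2}W_{yy}+(\dot s/s)yW_y-\lambda W$ on $(-1,1)$,
whose leading coefficient is continuous and whose other coefficients are
bounded. As usual, $W$ is continuous in time with values in $H^1$, and energy
identities are justified by mollifying $W$ in time.

\section{Observer-based Boundary Control and Its Emulation}

Fix a setpoint $s_r$, a control gain $c>0$ and an observer gain $\lambda>0$.
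Put $\kappa=\lambda/\alpha$ and
\begin{equation}\label{kernel}
P(x,y)=\kappa y\,\frac{I_1\big(\sqrt{\kappa(y^2-x^2)}\big)}{\sqrt{\kappa(y^2-x^2)}}
=\frac{\kappa y}{2}\sum_{n\ge0}\frac{\big(\kappa(y^2-x^2)/4\big)^n}{n!\,(n+1)!},
\qquad 0\le x\le y .
\end{equation}
The observer of \citet{kdk} starts from $\hat T_0$ and reads
\begin{equation}\label{observer}
\begin{gathered}
\hat T_t=\alpha\hat T_{xx}-\alpha P(x,s(t))\big(T_x(s(t),t)-\hat T_x(s(t),t)\big),\\
-k\hat T_x(0,t)=g(t),\qquad \hat T(s(t),t)=T_m .
\end{gathered}
\end{equation}
Write $\hat u=\hat T-T_m$, $\tilde u=T-\hat T$ and $X=s-s_r$. A solution of
\eqref{observer} means $\hat T=T-\tilde u$, where $\tilde u$ is a strong
solution of the error system
\begin{equation}\label{error}
\tilde u_t=\alpha\tilde u_{xx}+\alpha P(x,s(t))\,\tilde u_x(s(t),t),\qquad
\tilde u_x(0,t)=0,\qquad \tilde u(s(t),t)=0 .
\end{equation}
The continuous-time feedback is
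\begin{equation}\label{q}
q(t)=-c\Big(\frac k\alpha\int_0^{s(t)}\hat u(x,t)\,dx+\frac k\beta X(t)\Big).
\end{equation}
Given update times $0=t_0<t_1<\cdots$, the \emph{closed loop} consists of
\eqref{plant} and \eqref{observer} with
\begin{equation}\label{hold}
g(t)=q_j:=q(t_j),\qquad t_j\le t<t_{j+1}.
\end{equation}

\begin{ass}\label{a2}
$\hat T_0\in H^1(0,s_0)$, and there are constants $\hat H_u\ge\hat H_\ell>H$
such that
\begin{gather}
\hat H_\ell(s_0-x)\le\hat T_0(x)-T_m\le\hat H_u(s_0-x),\label{c1}\\
\lambda<\frac{4\alpha}{s_0^2}\,\frac{\hat H_\ell-H}{\hat H_u},\label{c2}\\
s_0+\frac{\beta s_0^2}{2\alpha}\hat H_u<s_r<L.\label{c3}
\end{gather}
\end{ass}

Assumptions~\ref{a1} and~\ref{a2} are the hypotheses of \citet{rd}. The
condition $\hat T_0\in H^1$ is implicit there, since both their Lyapunov
functional and their final estimate require $\|\tilde u_x[0]\|<\infty$.

We will use Wirtinger's inequality in the following form. If $s\le s_r$ and
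$f\in H^1(0,s)$ vanishes at one endpoint, then
\begin{equation}\label{wirt}
\alpha\|f_x\|^2\ge\omega\|f\|^2,\qquad \omega:=\frac{\pi^2\alpha}{4s_r^2}.
\end{equation}

\begin{lem}\label{lem:obs}
Under Assumptions~\ref{a1} and~\ref{a2}, let $g$ and $(u,s)$ be as in
\textup{(A)}. Then the observer has a unique solution on $[0,\bar t]$, and
\begin{equation}\label{sign}
\tilde u\le0,\qquad \tilde u_x(s(t),t)\ge0\quad\text{for almost every }t.
\end{equation}
If moreover $s\le s_r$ on $[0,\bar t]$, then, with $C_0$ depending only on
$\kappa$ and $s_r$,
\begin{equation}\label{obsdecay}
\|\tilde u[t]\|+\|\tilde u_x[t]\|\le
C_0e^{-\omega t}\big(\|\tilde u[0]\|+\|\tilde u_x[0]\|\big).
\end{equation}
\end{lem}

\begin{proof}
\emph{Existence and uniqueness.} Let
$(\mathcal Pf)(x)=\int_x^{s}P(x,y)f(y)\,dy$. This Volterra operator preserves
nonnegativity, and $I+\mathcal P$ is inverted by its Neumann series. The kernel
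$P$ and its resolvent kernel are smooth and independent of $s$. Hence
$I+\mathcal P$ and its inverse preserve strong functions and are bounded on
$H^1(0,s)$, uniformly for $s\le s_r$. The series \eqref{kernel} gives
\[
P_{yy}-P_{xx}=\kappa P,\qquad P(x,x)=\kappa x/2,\qquad P_x(0,y)=0 .
\]
Let $w$ be strong and $v=(I+\mathcal P)w$. Then $v=w$ at $x=s$ and $v_x=w_x$ at
$x=0$. If $w(s,t)=0$, then also $v_x(s,t)=w_x(s,t)$ and
$v_t=(I+\mathcal P)w_t$, and two integrations by parts give
\[
(I+\mathcal P)w_{xx}=v_{xx}+\kappa v+P(x,s)\,v_x(s,t).
\]
Therefore
\[
v_t-\alpha v_{xx}-\alpha P(x,s)\,v_x(s,t)
=(I+\mathcal P)(w_t-\alpha w_{xx}+\lambda w).
\]
So $\tilde u=-v$ solves \eqref{error} if and only if $w$ solves \eqref{target},
and (B) applies.

\emph{Sign.} By Assumption~\ref{a1} and \eqref{c1}, $v_0=\hat T_0-T_0$ lies
between $(\hat H_\ell-H)(s_0-x)$ and $\hat H_u(s_0-x)$. By \eqref{c2},
$\kappa s_0^2/4<1$. For $y\le s_0$ the sum in \eqref{kernel} is thus at most
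$e-1<2$, so $P(x,y)\le\kappa y$. Using $y(s_0-y)\le s_0^2/4$ and then
\eqref{c2}, we get
\[
(\mathcal Pv_0)(x)\le\kappa\hat H_u\int_x^{s_0}y(s_0-y)\,dy
\le\frac{\kappa s_0^2}{4}\hat H_u(s_0-x)\le v_0(x).
\]
Grouping the Neumann series in pairs now gives
$w[0]=\sum_{n\ge0}\mathcal P^{2n}(v_0-\mathcal Pv_0)\ge0$. Multiplying
\eqref{target} by $\min\{w,0\}$ and integrating shows that $\|\min\{w,0\}\|$ is
nonincreasing, so $w\ge0$. Hence $v\ge0$. Since $v(s,t)=0$, this proves
\eqref{sign}.

\emph{Decay.} Differentiating $w(s(t),t)=0$ gives $w_t=-\dot s\,w_x$ at $x=s$,
so
\begin{equation}\label{h1}
\frac{d}{dt}\|w_x\|^2=-2\alpha\|w_{xx}\|^2-2\lambda\|w_x\|^2-\dot s\,w_x^2(s,t)
\le-2\alpha\|w_{xx}\|^2 .
\end{equation}
By \eqref{wirt} applied to $w_x$, we obtain
$\|w_x[t]\|\le e^{-\omega t}\|w_x[0]\|$. Now \eqref{obsdecay} follows from
\eqref{wirt} applied to $w$ and the bounds on $(I+\mathcal P)^{\pm1}$.
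\end{proof}

The rest of the analysis rests on two scalar quantities,
\begin{equation}\label{ED}
E(t)=-\frac k\alpha\int_0^{s(t)}u\,dx-\frac k\beta X(t),\qquad
D(t)=-\frac k\alpha\int_0^{s(t)}\tilde u\,dx .
\end{equation}
Put $G(s)=1+\int_0^sP(x,s)\,dx>0$. In the setting of Lemma~\ref{lem:obs}, the
definition \eqref{q} and integration of \eqref{plant} and \eqref{error} over
$(0,s(t))$ give
\begin{equation}\label{balance}
q=c(E-D),\qquad \dot E=-g,\qquad \dot D=-kG(s)\,\tilde u_x(s,t).
\end{equation}
Thus $E$ is nonincreasing, and by \eqref{sign} $D$ is nonnegative and
nonincreasing.

\section{Event-triggered Boundary Control}

\begin{dfn}[\citealp{rd}]\label{def}
Let $\eta,\gamma,\sigma,\mu_1,\mu_2,\mu_3$ and $m(0)$ be positive. The event
times are $t_0=0$ and
\begin{equation}\label{trigger}
t_{j+1}=\min\Big\{t_j+\frac1c,\ \inf\{t>t_j:\ d^2(t)>\gamma m(t)\}\Big\},
\end{equation}
evaluated along the solution with $q_j$ held, where $\inf\emptyset=\infty$.
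Here $d(t)=(q(t)-q_j)/k$, and $m$ is the continuous solution of
\begin{equation}\label{m}
\dot m=-\eta m-\sigma d^2+N,\qquad
N(t):=\mu_1\|\hat u[t]\|^2+\mu_2X^2(t)+\mu_3\tilde u_x^2(s(t),t).
\end{equation}
\end{dfn}

The validity of the model depends only on the cap $1/c$ in \eqref{trigger}.

\begin{lem}\label{lem:pos}
Under Assumptions~\ref{a1} and~\ref{a2}, let $0=t_0<\dots<t_n$ be any times
with $t_{j+1}-t_j\le1/c$. Then the closed loop has a unique solution on
$[0,t_n]$. It satisfies $q\ge0$, $s_0\le s\le s_r$ and \eqref{valid}.
\end{lem}

\begin{proof}
By \eqref{c1} and \eqref{c3},
$q_0\ge ck\big((s_r-s_0)/\beta-\hat H_us_0^2/(2\alpha)\big)>0$. Suppose that
$q_0,\dots,q_j$ have been determined and are nonnegative. Then (A) and
Lemma~\ref{lem:obs} give a unique solution on $[0,t_{j+1}]$, with $u\ge0$ and
$\dot s\ge0$. On $[t_j,t_{j+1}]$, \eqref{balance} gives $\dot q\ge-cq_j$, so
\[
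q(t)\ge\big(1-c(t-t_j)\big)q_j\ge0 .
\]
In particular $q_{j+1}\ge0$, and the induction continues. Finally,
$E=D+q/c\ge0$ and $u\ge0$ force $X\le0$ in \eqref{ED}. Hence
$0<s_0\le s\le s_r<L$.
\end{proof}

\subsection{Exclusion of Zeno Behavior}

Let $\Upsilon=\max_{0\le s\le L}G(s)$, and set
\[
K=\frac1\gamma\Big(\frac{c^4L}{\alpha^2\mu_1}+\frac{c^4}{\beta^2\mu_2}
+\frac{c^2\Upsilon^2}{\mu_3}\Big),\qquad
F(r)=K+(2c+\eta)r+\gamma\sigma r^2 .
\]

\begin{thm}\label{thm:zeno}
Under Assumptions~\ref{a1} and~\ref{a2}, for any positive parameters,
Definition~\ref{def} generates a unique infinite sequence of event times.
Moreover $m>0$, and for all $j$,
\[
t_{j+1}-t_j\ge\tau:=\min\Big\{\frac1c,\ \int_0^1\frac{dr}{F(r)}\Big\}>0 .
\]
The number $\tau$ does not depend on the initial data or on the setpoint.
\end{thm}

\begin{proof}
Suppose that $t_0<\dots<t_j$ have been generated and that $m(t_j)>0$. By
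Lemma~\ref{lem:pos}, the solution with $q_j$ held exists and is unique up to
$t_j+1/c$. Since $\tilde u$ is strong, $N$ is integrable. So $d$ and $m$ are
absolutely continuous on $[t_j,t_j+1/c]$, and \eqref{trigger} determines
$t_{j+1}$. As $d(t_j)=0$, we have $t_{j+1}>t_j$.

On $[t_j,t_{j+1}]$, before $d$ is reset, $d^2\le\gamma m$. Hence
$\dot m\ge-(\eta+\gamma\sigma)m$, and $m>0$ on this closed interval. By
\eqref{balance}, \eqref{q} and $q_j=q-kd$,
\[
\dot d=cd+f,\qquad
f:=\frac{c^2}{\alpha}\int_0^{s}\hat u\,dx+\frac{c^2}{\beta}X+cG(s)\,\tilde u_x(s,t).
\]
The Cauchy--Schwarz inequality gives $f^2\le\gamma KN$. The ratio
$r=d^2/(\gamma m)$ therefore satisfies
\[
\dot r=(2c+\eta)r+\gamma\sigma r^2+\frac{2df}{\gamma m}-\frac{rN}{m}\le F(r),
\]
because $2df/(\gamma m)\le2\sqrt{K\,rN/m}\le K+rN/m$. If $t_{j+1}<t_j+1/c$, then
$r$ goes from $0$ at $t_j$ to $1$ at $t_{j+1}$. Integrating $\dot r/F(r)\le1$
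then gives $t_{j+1}-t_j\ge\int_0^1dr/F(r)$. Induction on $j$ finishes the
proof.
\end{proof}

\subsection{Exponential Convergence}\label{sec:conv}

Define
\[
\Omega(t)=\|\hat u[t]\|+\|\tilde u[t]\|+\|\tilde u_x[t]\|+|X(t)| .
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Let $(t_j)$ be generated by
Definition~\ref{def} with any positive parameters or, more generally, be any
sequence with
\begin{equation}\label{schedule}
t_0=0,\qquad 0<t_{j+1}-t_j\le1/c,\qquad t_j\to\infty .
\end{equation}
Then the closed loop has a unique solution on $[0,\infty)$, and this solution
satisfies \eqref{valid}. For every $b$ with
$0<b<\min\{c,\ \pi^2\alpha/(4s_r^2)\}$ there is a constant $M$, depending only
on $\alpha,\beta,k,c,\lambda,s_r$ and $b$, such that
\begin{equation}\label{main}
\Omega(t)\le Me^{-bt}\,\Omega(0)\qquad\text{for all }t\ge0 .
\end{equation}
\end{thm}

\begin{proof}
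By Theorem~\ref{thm:zeno}, the event times satisfy \eqref{schedule}.
Lemma~\ref{lem:pos} then gives the unique global solution, \eqref{valid},
$q_j\ge0$ and $s\le s_r$.

Put $\rho(t)=e^{-bt}\Omega(0)$, and let $C$ denote constants with the
dependence allowed for $M$. For a given $t$, let $j$ be the index with
$t_j\le t<t_{j+1}$. Since $b(t-t_j)\le1$, we have $\rho(t_j)\le e\rho(t)$.

\emph{The observer error.} By \eqref{obsdecay}, \eqref{ED} and $b<\omega$,
\begin{equation}\label{s1}
\|\tilde u[t]\|+\|\tilde u_x[t]\|+D(t)\le C\rho(t).
\end{equation}

\emph{The missing heat.} By \eqref{balance}, $E(t_j)\ge E(t)$ and \eqref{s1},
\[
\dot E(t)=-cE(t_j)+cD(t_j)\le-cE(t)+C\rho(t).
\]
Since $E(0)\le(k/\beta)|X(0)|$ and $b<c$, Gr\"onwall's inequality yields
\begin{equation}\label{s2}
E(t)\le C\rho(t),\qquad\text{and hence}\qquad 0\le q_j\le cE(t_j)\le C\rho(t).
\end{equation}

\emph{The temperature.} Let $b'=(b+\omega)/2$. Multiply the heat equation in
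\eqref{plant} by $u$ and integrate. The moving endpoint contributes nothing,
because $u$ vanishes there. Using $u(0,t)\le\sqrt{s_r}\,\|u_x\|$, Young's
inequality with $b'/\omega<1$, and then \eqref{wirt} and \eqref{s2}, we get
\[
\frac12\frac{d}{dt}\|u\|^2=-\alpha\|u_x\|^2+\frac\alpha k\,q_j\,u(0,t)
\le-\frac{b'}{\omega}\,\alpha\|u_x\|^2+Cq_j^2
\le-b'\|u\|^2+C\rho^2(t).
\]
Since $\|u[0]\|\le\Omega(0)$ and $b<b'$, Gr\"onwall's inequality yields
$\|u[t]\|\le C\rho(t)$.

\emph{The interface.} By \eqref{ED} and $X\le0$,
\[
|X(t)|=\frac\beta kE(t)+\frac\beta\alpha\int_0^{s(t)}u\,dx\le C\rho(t).
\]
Together with \eqref{s1} and $\|\hat u\|\le\|u\|+\|\tilde u\|$, these bounds
give \eqref{main}.
\end{proof}

The remarks below compare the results with those of \citet{rd}. They are not
used in the proofs.

\begin{rmk}[The original main theorem]
Theorem~2 of \citet{rd} prescribes particular positive values of
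$\mu_1,\mu_2,\mu_3$ and a sufficiently large $\sigma$, so it is a special case
of Theorem~\ref{thm:main}. The estimate at the end of its proof is recovered as
well. The exponent obtained there is less than
$\min\{c/2,\ \alpha/(32L^2)\}$ and is therefore an admissible $b$ in
\eqref{main}. The term $m(0)$ on the right-hand side of that estimate is not
needed. Lemma~2 of that paper also asserts the strict inequality $q_j>0$. We
have proved $q_j\ge0$, which is all that either theorem requires.
\end{rmk}

\begin{rmk}[The original dwell-time]
For $0<\delta<1/(1+c)$, the choice in \citet{rd} is
\[
(\mu_1,\mu_2,\mu_3)=\frac{4}{\gamma(1-\delta)}
\Big(\frac{c^4L}{\alpha^2},\ \frac{c^4}{\beta^2},\ c^2\Upsilon^2\Big),
\]
which gives $K=\frac34(1-\delta)$. After an affine change of variable, the
dwell-time bound obtained there is
\[
\int_{1-\delta}^1\frac{dr}{(1+4c^2+\eta)r+\gamma\sigma r^2}
<\frac{\delta}{1-\delta}<\frac1c .
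\]
For $r\ge1-\delta$ we have $K+2cr\le(\frac34+2c)r\le(1+4c^2)r$. Hence $\tau$ is
at least as large as this bound.
\end{rmk}

\begin{rmk}[The dynamic variable]
The original Lyapunov functional also controls $m$, and this information is not
lost. By \eqref{h1} and \eqref{wirt},
\[
\frac{d}{dt}\big(e^{2bt}\|w_x\|^2\big)\le-2\alpha(1-b/\omega)\,e^{2bt}\|w_{xx}\|^2,
\]
while $\tilde u_x^2(s,t)=w_x^2(s,t)\le s_r\|w_{xx}\|^2$. Combining this with
\eqref{main} for a slightly larger rate gives
$\int_0^\infty e^{2bt}N\,dt\le C'\Omega^2(0)$, where $C'$ also depends on the
$\mu_i$. Then \eqref{m} yields
$m(t)\le e^{-\min\{\eta,2b\}t}\big(m(0)+C'\Omega^2(0)\big)$.
\end{rmk}

\section{Numerical Example and Discussion}

We evaluate the bounds for the paraffin cylinder simulated by \citet{rd}. The
data are $\alpha\approx1.17\times10^{-7}\,\mathrm{m^2/s}$,
$\beta/\alpha\approx0.0113\,\mathrm{K^{-1}}$, $L=3$\,cm, $s_r=2$\,cm,
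$s_0=0.1$\,cm, $c=3\times10^{-4}\,\mathrm{s^{-1}}$ and
$\lambda=0.1\,\mathrm{s^{-1}}$. The initial profiles are linear, and
Assumptions~\ref{a1} and~\ref{a2} hold with $H=10^3\,\mathrm{K/m}$ and
$\hat H_\ell=\hat H_u=10^4\,\mathrm{K/m}$.

Here $\omega\approx7.2\times10^{-4}\,\mathrm{s^{-1}}$, so
Theorem~\ref{thm:main} guarantees every rate below
$3\times10^{-4}\,\mathrm{s^{-1}}$. The rate guaranteed by the original proof is
below $\alpha/(32L^2)\approx4.1\times10^{-6}\,\mathrm{s^{-1}}$.

That paper also plots the observer-based input sampled every $50$ minutes, and
points out that no convergence result was available for it. Since
$1/c\approx55.6$ minutes, this schedule satisfies \eqref{schedule} and is
covered by Theorem~\ref{thm:main}.

\section{Conclusion}

Under Assumptions~\ref{a1} and~\ref{a2}, exponential convergence of the
observer-based event-triggered loop follows by estimating, in turn, the
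observer error, the missing heat, the temperature and the interface.
Backstepping is used only for the observer, whose gain is defined by it. The
cap $1/c$ on the dwell-times and the absence of Zeno behavior are all that
convergence requires of the trigger. Its parameters may therefore be given any
positive values.

\begin{thebibliography}{99}

\bibitem[Cannon and Primicerio(1971)]{cp}
Cannon, J.~R., and Primicerio, M. (1971). Remarks on the one-phase Stefan
problem for the heat equation with the flux prescribed on the fixed boundary.
\emph{Journal of Mathematical Analysis and Applications}, 35, 361--373.

\bibitem[Girard(2015)]{girard}
Girard, A. (2015). Dynamic triggering mechanisms for event-triggered control.
\emph{IEEE Transactions on Automatic Control}, 60(7), 1992--1997.

\bibitem[Koga et~al.(2023)]{demir}
Koga, S., Demir, C., and Krstic, M. (2023). Event-triggered safe stabilizing
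boundary control for the Stefan PDE system with actuator dynamics.
\emph{American Control Conference}, 1794--1799. arXiv:2210.01454.

\bibitem[Koga et~al.(2019)]{kdk}
Koga, S., Diagne, M., and Krstic, M. (2019). Control and state estimation of
the one-phase Stefan problem via backstepping design. \emph{IEEE Transactions
on Automatic Control}, 64(2), 510--525. arXiv:1703.05814.

\bibitem[Koga et~al.(2021)]{kkk}
Koga, S., Karafyllis, I., and Krstic, M. (2021). Towards implementation of PDE
control for Stefan system: Input-to-state stability and sampled-data design.
\emph{Automatica}, 127, 109538. See also arXiv:1906.01434.

\bibitem[Koga and Krstic(2020)]{book}
Koga, S., and Krstic, M. (2020). \emph{Materials Phase Change PDE Control and
Estimation: From Additive Manufacturing to Polar Ice}. Springer Nature.

\bibitem[Koga and Krstic(2026)]{track}
Koga, S., and Krstic, M. (2026). Safe trajectory tracking of the Stefan problem
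with second-order moving boundary dynamics. arXiv:2605.25084.

\bibitem[Ladyzhenskaya et~al.(1968)]{lsu}
Ladyzhenskaya, O.~A., Solonnikov, V.~A., and Ural'tseva, N.~N. (1968).
\emph{Linear and Quasi-linear Equations of Parabolic Type}. American
Mathematical Society.

\bibitem[Ne\v{s}i\'c et~al.(2009)]{ntc}
Ne\v{s}i\'c, D., Teel, A.~R., and Carnevale, D. (2009). Explicit computation of
the sampling period in emulation of controllers for nonlinear sampled-data
systems. \emph{IEEE Transactions on Automatic Control}, 54(3), 619--624.

\bibitem[Petrus et~al.(2012)]{petrus}
Petrus, B., Bentsman, J., and Thomas, B.~G. (2012). Enthalpy-based feedback
control algorithms for the Stefan problem. \emph{IEEE Conference on Decision
and Control}, 7037--7042.

\bibitem[Rathnayake and Diagne(2022a)]{static}
Rathnayake, B., and Diagne, M. (2022a). Event-based boundary control of
one-phase Stefan problem: A static triggering approach. \emph{American Control
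Conference}, 2403--2408.

\bibitem[Rathnayake and Diagne(2022b)]{rd}
Rathnayake, B., and Diagne, M. (2022b). Observer-based event-triggered boundary
control of the one-phase Stefan problem. arXiv:2210.00412.

\bibitem[Tabuada(2007)]{tabuada}
Tabuada, P. (2007). Event-triggered real-time scheduling of stabilizing control
tasks. \emph{IEEE Transactions on Automatic Control}, 52(9), 1680--1685.

\end{thebibliography}

\end{document}
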